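# Lower Bounds on the Number of Box Projections in Linear Splitting Methods for Constrained Tikhonov Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized alternating direction method of multipliers (ADMM) of Chan, Tao and Yuan solves box-constrained Tikhonov deblurring by alternating FFT solves and box projections. We bound what can be gained by replacing the solves with arbitrary linear maps, subject to a fixed-point consistency condition. Fix a finitely supported symmetric kernel whose spectral zeros are simple, with finitely many exceptions, and include two non-parallel arcs. For a small regularization parameter $\lambda^2$, large images, and the worst data and starting point, every such method needs at least order $\lambda^{-1}(\log\lambda^{-1})^{-1/2}\log\varepsilon^{-1}$ projections to reduce the error by a small factor $\varepsilon$. For $\varepsilon\le\lambda$, linearized ADMM with penalty $\lambda$ is therefore optimal in this class up to a factor $O(\sqrt{\log\lambda^{-1}})$. In the same range we find the exact order for two other blurs. It is the order above, logarithm included, for a two-frame blur, and $\lambda^{-1/2}\log\varepsilon^{-1}$ for uniform horizontal motion blur.

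**AMS subject classifications:** 65K10, 65T50, 68U10, 90C25, 90C60

**Key words:** Box constraints, image deblurring, linearized ADMM, lower complexity bounds, polynomial method.

## 1. Introduction

We study the cost of solving the deblurring problem

$$\min_{x\in\Omega}\left\{\frac12\|Ax-c\|^2+\frac{\lambda^2}{2}\|Bx\|^2\right\},\qquad \Omega=[0,255]^n. \tag{1.1}$$

Here $x$ is an image with $n=N\times N$ pixels, $A$ is a periodic blur with a fixed kernel, and $B$ is the periodic forward-difference gradient. For the blurs considered below and large $N$, the condition number $\kappa$ of the Hessian is of order $\lambda^{-2}$.

Without the box, (1.1) takes one FFT solve. Chan, Tao and Yuan [5] handle the box by a linearized ADMM that uses one such solve and one projection $P_\Omega$ per iteration. They prove convergence but give no rate. The FFT applies every function of the Hessian at the same price, so one may hope that better filters, varying penalties or extrapolation would make the iteration count almost independent of $\lambda$. We show that this fails for their own test problem.

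Later work has weakened the conditions on the linearization parameter [10,13]. For suitably tuned ADMM, the count $O(\sqrt\kappa\log\varepsilon^{-1})$ is known and is tight over strongly convex problems [9,15]. Zhang and White [20] give an instance on which Krylov acceleration cannot improve it. They also obtain $\kappa^{1/4}$ for equality-constrained problems under additional spectral assumptions. Lower bounds are known for general proximal oracles [19], and an exact minimax bound was recently found for the linearized ADMM oracle in linear programming [7]. These lower bounds choose the operator adversarially and restrict access to it. They do not apply to a given blur that the method knows completely. Negative results on matrix algebra preconditioners [16] do concern fixed convolutions, but treat a single preconditioner for a linear system on a rectangle.

Here the kernel and the box are fixed, and a method may use any matrices between projections, provided that it is consistent at the solution (Definition 2.1). We know of no earlier lower bound in this setting. For small $\lambda$ and $\varepsilon$ and sufficiently large $N$, we prove the following worst-case results.

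* At least order $\sqrt{\kappa/\log\kappa}\,\log\varepsilon^{-1}$ projections are needed for every blur in the classes (C) and (P) of Section 2.1. Class (C) contains the averaging and Gaussian kernels tested in [5]. For FFT-based methods the bound survives adaptive choice of parameters from a compact set.
* For $\varepsilon\le\lambda$, Algorithm 1 of [5] with penalty $\beta=\lambda$ is within a factor $O(\sqrt{\log\kappa})$ of this bound, and a new method attains the bound for a two-frame blur in (P).
* For uniform horizontal motion blur and $\varepsilon\le\lambda$, the exact order is $\kappa^{1/4}\log\varepsilon^{-1}$. The condition number therefore does not determine the complexity.

Near a solution, $k$ projections produce a polynomial of degree $k$ in the indicator of the inactive pixels. We bound this degree by the polynomial method of query complexity [2,4,14]. The main work is to find hard active sets for a prescribed kernel. We first constrain a sublattice of pixels, chosen with the help of a theorem on torsion points [12], so that the curves of spectral zeros collapse to points. We then add small obstacles, whose logarithmic capacity is familiar from perforated domains [17].

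Section 2 defines the methods and estimates the rate of linearized ADMM. Section 3 proves the lower bound, Section 4 gives the matching method, and Section 5 lists what remains open.

## 2. Linear Splitting Methods

### 2.1. The blurs

We allow $A$ to be a stack of finitely many convolutions, as in the multiframe problem raised at the end of [5]. Each kernel $a$ is real and finitely supported on $\mathbb Z^2$, with symbol $\hat a(\omega)=\sum_ta_te^{-i\omega\cdot t}$ on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. Let $f$ be the sum of the functions $|\hat a|^2$, and assume $f(0)>0$. The Hessian $H=A^\top A+\lambda^2B^\top B$ has symbol

$$h=f+\lambda^2g,\qquad g(\omega)=4-2\cos\omega_1-2\cos\omega_2 .$$

For $\lambda\le1$ we have $H\succeq\mu I$, where $\mu=\lambda^2\min(f+g)>0$. Constants $C$, and those implied by $O$, $\lesssim$ and $\asymp$, depend only on the kernels. We consider three classes.

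* **(C) Curves.** There is one kernel and $a_{-t}=a_t$. The functions $\hat a$ and $\nabla\hat a$ have finitely many common zeros, and $\hat a$ has two zeros at which its gradients are linearly independent.
* **(P) Points.** The function $f$ has a zero, and its Hessian is positive definite at every zero.
* **(M) Motion.** The blur averages $\alpha\ge2$ consecutive pixels of a row.

A symmetric separable kernel is in (C) if both one-dimensional symbols have zeros, all of them simple. This covers the $3\times3$ and $5\times5$ averages in Tables 1 and 2 of [5]. It also covers the Gaussian used there: its factor $1+2e^{-1/32}\cos\omega+2e^{-1/8}\cos2\omega$ has signs $+,-,+$ at $0,\pi/2,\pi$, and so has four simple zeros.

The *two-frame blur* stacks the horizontal and vertical two-pixel averages. It has $f=1+(\cos\omega_1+\cos\omega_2)/2$ and belongs to (P).

We set

$$S(\lambda)=\begin{cases}\lambda^{-1}(\log\lambda^{-1})^{-1/2}&\text{in (C) and (P)},\\ \lambda^{-1/2}&\text{in (M)}.\end{cases}$$

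### 2.2. The methods

Let $x^*$ solve (1.1). Its multiplier $w^*=A^\top c-Hx^*$ lies in the normal cone of $\Omega$ at $x^*$, and this property characterizes $x^*$.

**Definition 2.1.** A *linear splitting method with $k$ projections* takes $c$ and a starting point $x^0$, and computes

$$y^j=P_\Omega L_j(c,x^0,y^1,\dots,y^{j-1})\quad(1\le j\le k),\qquad \tilde x=L_{k+1}(c,x^0,y^1,\dots,y^k).$$

The $L_j$ are arbitrary linear maps, which may depend on $A$, $\lambda$, $N$ and $k$. The method is *consistent* if there are positive diagonal matrices $\Gamma_j$ with the following property: whenever $x^0=x^*$, the $j$th projection is applied to $x^*+\Gamma_jw^*$, and $\tilde x=x^*$.

Consistency is in the spirit of the fixed-point encodings of [18]. We write $K(\lambda,\varepsilon,N)$ for the least $k$ such that some consistent method guarantees

$$\|\tilde x-x^*\|\le\varepsilon\|x^0-x^*\|\qquad\text{for all }c\text{ and }x^0. \tag{2.1}$$

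### 2.3. The linearized ADMM

With $M=\lambda^2(\tau I-B^\top B)$, Algorithm 1 of [5] reads

$$\begin{aligned}x^{k+1}&=(A^\top A+\beta I)^{-1}(A^\top c+z^k+\beta y^k),\\ y^{k+1}&=P_\Omega\big[(My^k-z^k+\beta x^{k+1})/(\lambda^2\tau+\beta)\big],\\ z^{k+1}&=z^k-\beta(x^{k+1}-y^{k+1}).\end{aligned} \tag{2.2}$$

We start it from $y^0=x^0$ and $z^0=A^\top(Ax^0-c)$. If $x^0=x^*$, the iterates are constant and every projection is applied to $x^*+w^*/(\lambda^2\tau+\beta)$. Thus (2.2) is consistent. The same check applies to Algorithm 2 of [5], the projected gradient method and FISTA [3], also with varying parameters.

The parameter choice in the next estimate agrees with the one used for Table 1 of [5], where $\beta=\lambda=0.1$.

**Proposition 2.1.** *If $\beta=\lambda\le1$ and $\tau=8.4$, then $\|y^k-x^*\|\lesssim\lambda^{-1}e^{-k\lambda/C}\|x^0-x^*\|$.*

*Proof.* Let $y,z$ and $x^+,y^+,z^+$ denote the errors before and after a step. The first and third lines of (2.2), and monotonicity of the normal cone, give

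$$A^\top Ax^+=z^++\beta(y-y^+),\qquad \langle y^+,\lambda^2B^\top By^++z^++M(y^+-y)\rangle\le0.$$

Since $x^+-y^+=(z-z^+)/\beta$, it follows that

$$\|Ax^+\|^2+\lambda^2\|By^+\|^2\le\tfrac1\beta\langle z-z^+,z^+\rangle+\langle y^+,(\beta I+M)(y-y^+)\rangle+\langle z-z^+,y-y^+\rangle.$$

Put $V=\|y\|^2_{\beta I+M}+\|z\|^2/\beta$, the Lyapunov function of [5]. Completing squares gives

$$V-V^+\ge E:=2\|Ax^+\|^2+2\lambda^2\|By^+\|^2+\beta\|x^+-y\|^2+\|y-y^+\|_M^2 .$$

As $M\succeq0.4\lambda^2I$, we have $\lambda^2\|x^+-y^+\|^2\lesssim E$. Hence $\mu\|x^+\|^2\le\langle x^+,Hx^+\rangle\lesssim E$, and so $\lambda^2\|y\|^2\lesssim E$. Also $z=A^\top Ax^++\beta(x^+-y)$ gives $\|z\|^2\lesssim E$. Therefore $\lambda V\lesssim V-V^+$. It remains to note that $V\ge\lambda\|y\|^2$, and that initially $V\lesssim\|x^0-x^*\|^2/\lambda$. □

## 3. The Lower Bound

We first work on $\ell^2(\mathbb Z^2)$, keeping the names $A$, $B$ and $H$. Fix an integer $r\ge1$ such that $H_{tt'}=0$ for $|t-t'|_\infty>r$. For a set $F$ of pixels, $D_F$ denotes multiplication by its indicator. Let $G_F$ be the inverse of $D_FHD_F$ on $\ell^2(F)$, extended by zero, so that $\|G_F\|\le1/\mu$. Throughout, $\lambda$ is sufficiently small.

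We use the theorem of Ihara, Serre and Tate published by Lang [12]. *If an irreducible curve in $(\mathbb C^*)^2$ contains infinitely many points whose coordinates are roots of unity, then it lies in a subgroup $\{z_1^{k_1}z_2^{k_2}=1\}$ with $(k_1,k_2)\in\mathbb Z^2\setminus\{0\}$.*

**Lemma 3.1.** *In (C) there is $\nu\in\mathbb T^2$ of prime order $p$ such that*

(i) *$\hat a(\omega)=\hat a(\omega+\nu)=0$ for some $\omega$; and*

(ii) *whenever $\hat a(\omega)=\hat a(\omega+j\nu)=0$ with $0<j<p$, the gradients of $\hat a$ at these two points are linearly independent.*

*Proof.* Let $Z$ be the zero set of $\hat a$. Let $\mathcal E$ be the set of differences $\omega'-\omega$ of points of $Z$ with dependent gradients. On pairs of regular points of $Z$, these differences are the critical values of the difference map. The finitely many singular points contribute translates of $\pm Z$. By Sard's theorem, $\mathcal E$ has measure zero.

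The set $\mathcal E$ is semialgebraic, so it is a finite union of nonempty sets $\{P=0,\ Q_1>0,\dots,Q_l>0\}$ defined by trigonometric polynomials. No such $P$ vanishes identically, because $\mathcal E$ has no interior. Thus $\mathcal E$ lies on an algebraic curve in the variables $e^{i\omega_1},e^{i\omega_2}$. By the quoted theorem, its points of finite order lie in finitely many proper closed subgroups of $\mathbb T^2$.

By (C) and the inverse function theorem, $Z-Z$ contains a nonempty open set. Removing those subgroups leaves a nonempty open set, which contains a point $\nu$ of prime order $p$. This gives (i). For $0<j<p$, the point $j\nu$ generates the same group as $\nu$. It therefore avoids the subgroups, and hence $\mathcal E$, which gives (ii). □

Define $F_0=\{t:e^{i\nu\cdot t}\ne1\}$ in (C), and $F_0=\mathbb Z^2$ in (P) and (M). The next lemma shows that a few additional constrained pixels create a spectral gap.

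**Lemma 3.2.** *In (C) and (P) there is an integer $q\geq 1$ with the following property. Let $U$ be a union of disjoint $\ell\times\ell$ squares, $\ell\ge2$. If $x\in\ell^2(F_0)$ vanishes on a $q\times q$ block in each square, then*

$$\|D_Ux\|^2\lesssim\ell^2\log\ell\,\|Ax\|^2 .$$

*Proof.* We first find a finite nonempty set $\Theta$ such that

$$\|Ax\|^2\gtrsim\int_{\mathbb T^2}\operatorname{dist}(\omega,\Theta)^2|\hat x(\omega)|^2\,d\omega\qquad\text{for all }x\in\ell^2(F_0). \tag{3.1}$$

In (P), take the zeros of $f$.

In (C), let $\Theta$ consist of those $\omega$ for which at least two of the $p$ points $\omega+j\nu$ are zeros of $\hat a$. By Lemma 3.1, for $j\not\equiv l \pmod p$ the map $\omega\mapsto(\hat a(\omega+j\nu),\hat a(\omega+l\nu))$ has an invertible Jacobian at each of its zeros. So $\Theta$ is finite, nonempty and invariant under translation by $\nu$, and

$$f(\omega+j\nu)+f(\omega+l\nu)\gtrsim\operatorname{dist}(\omega,\Theta)^2 .$$

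Hence $f(\omega+j\nu)\gtrsim\operatorname{dist}(\omega,\Theta)^2$ for all but at most one $j$. Since $x$ vanishes off $F_0$, we have $\sum_j\hat x(\omega+j\nu)=0$, so the exceptional value of $\hat x$ is controlled by the others. This gives

$$\sum_jf(\omega+j\nu)|\hat x(\omega+j\nu)|^2\gtrsim\operatorname{dist}(\omega,\Theta)^2\sum_j|\hat x(\omega+j\nu)|^2,$$

and integration yields (3.1).

Now partition $\mathbb T^2$ according to the nearest point of $\Theta$. By (3.1) we may write

$$x_t=\sum_{\theta\in\Theta}e^{i\theta\cdot t}x^\theta_t,\qquad \sum_\theta\|Bx^\theta\|^2\lesssim\|Ax\|^2.$$

Take $q=|\Theta|$. The exponentials $e^{i\theta\cdot t}$ are linearly independent on a $q\times q$ block, by the Vandermonde determinant in each coordinate. Moving the block only multiplies them by unimodular constants.

For one of the squares $Q$, let $E_Q$ be the part of $\sum_\theta\|Bx^\theta\|^2$ that comes from edges inside $Q$. Let $t'$ lie in the block of $Q$ on which $x$ vanishes. For $t$ in this block,

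$$\sum_\theta e^{i\theta\cdot t}x^\theta_{t'}=\sum_\theta e^{i\theta\cdot t}(x^\theta_{t'}-x^\theta_t)=O(E_Q^{1/2}).$$

By linear independence, $|x^\theta_{t'}|^2\lesssim E_Q$ for every $\theta$. The effective resistance between any two vertices of an $\ell\times\ell$ grid is $O(\log\ell)$ [6], which means that $|x^\theta_t-x^\theta_{t'}|^2\lesssim E_Q\log\ell$ for all $t\in Q$. So $|x_t|^2\lesssim E_Q\log\ell$ on $Q$. Summing over $t$ and $Q$ completes the proof. □

Without additional constrained pixels, a disturbance travels a distance of order $1/\lambda$.

**Lemma 3.3.** *In all three classes there is $C_1>0$ such that, for $R\ge1/\lambda$,*

$$\mu\,\|D_{\{t_1\ge R\}}G_{F_0}D_{\{t_1<0\}}\|\ge e^{-C_1\lambda R}.$$

*Proof.* We construct a wave $X_t=\sum_jb_je^{i\xi_j\cdot t}$ with complex frequencies $\xi_j$ and $\max|b_j|=1$. It will have $\operatorname{Im}\xi_j=(\eta,0)$ with $\eta\asymp\lambda$, and

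$$X=0\text{ off }F_0,\qquad HX=0\text{ on }F_0,\qquad b_j\,\partial_1h(\xi_j)=O(\lambda). \tag{3.2}$$

Note that $g>0$ and $\nabla f=0$ at every zero of $f$.

In (P) and (M), choose a zero $\omega$ of $f$ with $\partial_1^2f(\omega)>0$. As $\lambda\to0$,

$$\lambda^{-2}h(\omega+\lambda\zeta e_1)\to\tfrac12\partial_1^2f(\omega)\zeta^2+g(\omega)$$

locally uniformly in $\zeta\in\mathbb C$. By Hurwitz's theorem the left side has a zero $\zeta_\lambda$ that converges to a point of the open upper half-plane. The single frequency $\xi_0=\omega+\lambda\zeta_\lambda e_1$ satisfies (3.2).

In (C), take $\omega$ from Lemma 3.1(i). For $0\le j<p$ put $\omega^j=\omega+j\nu$, $\xi_j=\omega^j+\lambda\zeta e_1$ and $h_j=h(\xi_j)$. Since $\sum_je^{ij\nu\cdot t}=0$ on $F_0$, the first two conditions of (3.2) hold if

$$\sum_jb_j=0,\qquad h_jb_j=\gamma\quad(0\le j<p)$$

for some $\gamma$. Up to sign, this homogeneous system in $(b,\gamma)$ has determinant $\sum_j\prod_{l\ne j}h_l$.

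Let $\mathcal I=\{j:\hat a(\omega^j)=0\}$, which contains $0$ and $1$. After division by $\lambda^{2|\mathcal I|-2}$, the determinant converges locally uniformly to a nonzero multiple of

$$\sum_{j\in\mathcal I}\ \prod_{l\in\mathcal I\setminus\{j\}}\Big((\partial_1\hat a(\omega^l))^2\zeta^2+g(\omega^l)\Big).$$

This real polynomial is positive on $\mathbb R$. It is nonconstant, because the gradients at $\omega^0$ and $\omega^1$ are independent. Hurwitz's theorem again supplies $\zeta_\lambda$, and with it a solution normalized by $\max|b_j|=1$. Then $\gamma=h_0b_0=O(\lambda^2)$, so $b_j=O(\lambda^2)$ for $j\notin\mathcal I$. For $j\in\mathcal I$ we have $\partial_1h(\xi_j)=O(\lambda)$. This proves (3.2).

Fix a smooth function $\phi$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$, and set $Y_t=\phi(\lambda t_1)X_t$. Taylor's formula gives

$$H\big(\phi(\lambda t_1)e^{i\xi_j\cdot t}\big)=e^{i\xi_j\cdot t}\big[\phi(\lambda t_1)h(\xi_j)-i\lambda\phi'(\lambda t_1)\partial_1h(\xi_j)+O(\lambda^2)\big].$$

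By (3.2), the entries of $D_{F_0}HY$ are $O(\lambda^2)$ in the strip $-3/\lambda<t_1<0$. They vanish outside it, where the cutoff is constant on each stencil.

Let $Y^L$ and $u^L$ be the restrictions of $Y$ and $D_{F_0}HY$ to $0\le t_2<L$. Then $Y^L=G_{F_0}(u^L+e^L)$, where $e^L$ is supported on at most $4r$ rows and has norm bounded independently of $L$. Also $|X_t|e^{\eta t_1}$ is periodic, with mean square $\sum|b_j|^2\ge1$. For large $L$ we obtain

$$\|u^L\|\lesssim\lambda^2\sqrt{L/\lambda},\qquad \|D_{\{t_1\ge R\}}Y^L\|\gtrsim\sqrt{L/\lambda}\,e^{-\eta R}.$$

Letting $L\to\infty$ bounds the left side in the lemma from below by $C^{-1}e^{-\eta R}$. Since $\lambda R\ge1$, the constant can be absorbed into the exponent. The operator is real, so the use of complex vectors does not change its norm. □

We now build the hard sets. Put $d=2C_1+1$, and let $\#s$ denote the number of nonzero rows of a matrix $s\in\{0,1\}^{J\times m}$.

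**Lemma 3.4.** *There is an integer $m\asymp S(\lambda)^2$ with the following property. For every $J\ge1$ there are finitely supported real unit vectors $u,v$ and finite sets $F(s)$, $s\in\{0,1\}^{J\times m}$, such that $D_{F(s)}$ is affine in $s$ and $\Phi(s)=\mu\langle v,G_{F(s)}u\rangle$ satisfies*

$$\Phi(0)>e^{-dJ},\qquad |\Phi(s)|<2e^{-(d+2)\#s}. \tag{3.3}$$

*Proof.* It suffices to construct infinite sets. Indeed, the Galerkin approximations $G_{F\cap Q}u$ converge to $G_Fu$ as the square $Q$ grows, so the finitely many strict inequalities (3.3) survive truncation.

We use the $J$ strips $(j-1)W\le t_1<jW$, where the integer $W\in[1/\lambda,2/\lambda]$ is chosen below. Set $F(0)=F_0$. Lemma 3.3 gives $u$ supported in $t_1<0$ and $v$ supported in $t_1\ge JW$ with $\Phi(0)>e^{-dJ}$.

In (M), take $W=mr$ and divide each strip into $m$ bands of $r$ columns. Remove band $i$ of strip $j$ when $s_{ji}=1$. Any removed band decouples $u$ from $v$, so $\Phi(s)=0$ for $s\ne0$. Also $|\Phi(0)|\le1$.

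In (C) and (P), let $\ell$ be a multiple of $q$ and $W$ a multiple of $\ell$. Tile the strips by $\ell\times\ell$ squares, and each square by $m=(\ell/q)^2$ numbered blocks of size $q\times q$. When $s_{ji}=1$, remove block $i$ from every square of strip $j$.

We estimate $x=G_{F(s)}u$ with an exponential weight, as in [8]. Let $U$ be the union of the strips whose row of $s$ is nonzero. Let $\varphi(t_1)$ be continuous and zero for $t_1\le0$, with slope $2(d+2)/W$ on the middle half of each strip in $U$ and slope zero elsewhere. For $y=e^\varphi x$, symmetry of $H$ gives

$$\frac1\mu\ge\langle x,u\rangle=\langle e^{2\varphi}x,Hx\rangle=\sum_{t,t'}H_{tt'}\cosh\big(\varphi(t_1)-\varphi(t_1')\big)y_ty_{t'}\ge\langle y,Hy\rangle-C\lambda^2\|D_Uy\|^2 .$$

By Lemma 3.2, the subtracted term is at most $C_2\lambda^2\ell^2\log\ell\,\langle y,Hy\rangle$, with $C_2$ independent of $\ell$. Let $\ell$ be the largest multiple of $q$ with $C_2\lambda^2\ell^2\log\ell\le1/2$. Then $\ell\asymp S(\lambda)=o(1/\lambda)$, so a suitable $W$ exists, and $\mu\|y\|\le\sqrt2$. Since $\varphi=(d+2)\#s$ on the support of $v$, (3.3) follows. □

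**Lemma 3.5.** *Suppose (3.3) holds with $J\ge3$ and $m\ge4(d+2)$. If a polynomial $P$ of degree at most $k$ satisfies $|P-\Phi|\le e^{-(d+1)J}$ on $\{0,1\}^{J\times m}$, then $k\ge J\sqrt m/(6\sqrt{d+2})$.*

*Proof.* Let the entries of $s$ be independent and equal to $1$ with probability $\rho$. Then $\bar P(\rho)=\mathbb EP(s)$ is a polynomial of degree at most $k$. For $\rho\ge\rho_*:=(d+2)/m$,

$$\mathbb E|\Phi|\le2\big(e^{-(d+2)}+(1-\rho)^m\big)^J\le2(2/e)^Je^{-(d+1)J}\le e^{-(d+1)J}.$$

Thus $|\bar P|\le2e^{-(d+1)J}$ on $[\rho_*,1]$, whereas $\bar P(0)\ge(e^J-1)e^{-(d+1)J}$. Since $\rho_*\le1/4$, the extremal growth property of Chebyshev polynomials gives

$$e^{J/2}\le\frac{e^J-1}{2}\le\Big(\frac{1+\sqrt{\rho_*}}{1-\sqrt{\rho_*}}\Big)^k\le e^{3k\sqrt{\rho_*}}.\qquad\square$$

It remains to realize the sets $F(s)$ as inactive sets of (1.1).

**Theorem 3.1.** *For every blur in (C), (P) or (M) there are $\lambda_0,\varepsilon_0,C>0$ such that, for $\lambda\le\lambda_0$, $\varepsilon\le\varepsilon_0$ and $N\ge N_0(\lambda,\varepsilon)$,*

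$$K(\lambda,\varepsilon,N)\ge k_0:=C^{-1}S(\lambda)\log\varepsilon^{-1}.$$

*Proof.* Apply Lemma 3.4 with $J=\lfloor\log\varepsilon^{-1}/(d+1)\rfloor\ge3$. Let $Q$ be a square containing all $F(s)$ and the supports of $u$ and $v$. Laurent polynomials have no zero divisors, so $A$ is injective on finitely supported sequences. Hence there is a finitely supported $c'$ with $D_QA^\top c'=u$. For large $N$ these objects, and the matrices $G_{F(s)}$, transfer unchanged to the periodic grid.

Any bounded number of columns of the periodic matrix $A$ are linearly independent when $N$ is large. Indeed, their pixels leave wide empty bands of rows and columns, and cutting along these bands would lift a null vector to a finitely supported one on $\mathbb Z^2$.

Fix $F=F(s)$. Applying this independence to each $F\cup\{t\}$ shows that $(A^\top e)_t$, $t\notin F$, is a nonzero functional on the subspace $\{e:D_FA^\top e=0\}$. So there is $e$ such that $A^\top e$ vanishes exactly on $F$. Define $x^0_t$ to be $128$, $255$ or $0$ according as $(A^\top e)_t$ is zero, positive or negative. Choose $e'$ with $D_FA^\top e'=D_FHx^0$, and put $c^0=e'+Te$ with $T$ large. Then $w^0=A^\top c^0-Hx^0$ has the same signs as $A^\top e$. Thus $x^0$ solves (1.1) for the data $c^0$, with strict complementarity.

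Run a consistent method from $x^0$ on the data $c=c^0+\delta c'$. For small $\delta>0$, the optimality conditions give

$$x^*=x^0+\delta G_Fu,\qquad \|x^0-x^*\|\le\delta/\mu .$$

At $\delta=0$ the projections are applied to $x^0+\Gamma_jw^0$. Near these points $P_\Omega$ is affine with derivative $D_F$. For small $\delta$, induction gives $y^j=x^0+\delta\dot y^j$ and $\tilde x=x^0+\delta\dot x$, where

$$\dot y^j=D_{F}L_j(c',0,\dot y^1,\dots,\dot y^{j-1}),\qquad \dot x=L_{k+1}(c',0,\dot y^1,\dots,\dot y^k). \tag{3.4}$$

In (3.4) only $D_F$ depends on $s$, and it does so affinely. Hence $P(s)=\mu\langle v,\dot x\rangle$ is a polynomial of degree at most $k$. If (2.1) holds, then $|P(s)-\Phi(s)|\le\varepsilon\le e^{-(d+1)J}$ for every $s$. Lemma 3.5 now gives the claim. □

In practice, penalties and extrapolation weights are often computed from the iterates. The next result allows them to be chosen with full knowledge of the instance.

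**Corollary 3.1.** *Let the blur, $\lambda$ and $\varepsilon$ be as in Theorem 3.1, and let $k<k_0$. Consider a family of consistent methods with $k$ projections, indexed by a compact metric space. Suppose that every block of every $L_j$ is a periodic convolution whose symbol is independent of $N$ and jointly continuous in the index and the frequency. Then for all large $N$ there is a single pair $(c,x^0)$ on which every member has*

$$\|\tilde x-x^*\|>\tfrac\varepsilon2\|x^0-x^*\|.$$

*Proof.* In the maximum norm, $\Phi$ is at distance greater than $\varepsilon$ from the polynomials of degree at most $k$. By duality there is $\psi$, orthogonal to these polynomials, with $\sum_s|\psi_s|=1$ and $\sum_s\psi_s\Phi(s)>\varepsilon$. By the Cauchy–Schwarz inequality, every such polynomial $P$ satisfies

$$\sum_s|\psi_s|\,(P(s)-\Phi(s))^2>\varepsilon^2. \tag{3.5}$$

Place one translate of $Q$ in the image for each $s$, with mutual distances tending to infinity with $N$. Repeat the preceding proof with $F$ equal to the union of the translated sets $F(s)$. As the data perturbation, use the sum of the corresponding translates of $|\psi_s|^{1/2}c'$. By compactness one $\delta$ serves all members, and again $\|x^0-x^*\|\le\delta/\mu$.

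Let $v_s$ be the translate of $v$ belonging to $s$. By (3.4), $\langle v_s,\dot x\rangle$ is a fixed polynomial in a bounded number of entries of the convolution matrices. These entries are uniformly bounded. Those joining different translates tend to zero uniformly, because to any given accuracy all the symbols are approximated by trigonometric polynomials of a common degree. Translation invariance therefore gives

$$\mu\langle v_s,\tilde x-x^*\rangle/\delta=|\psi_s|^{1/2}\big(P(s)-\Phi(s)\big)+o(1),$$

where $P$ is the polynomial attached to that member in Theorem 3.1. The $v_s$ are orthonormal, so (3.5) proves the claim. □

## 4. Blurs for Which the Bound Is Attained

In this section $A$ is a motion blur in (M) or the two-frame blur. The gain over $\sqrt\kappa$ comes from the following bound, which controls the multipliers.

**Lemma 4.1.** *There is $\rho_0>0$ such that, for $0<\rho\le\rho_0$, every set $F$ of pixels and every image $x$ supported on $F$,*

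$$\|A^\top Ax\|\lesssim S(\sqrt\rho)\big(\|D_FA^\top Ax\|+\rho\|x\|\big).$$

*Proof for the two-frame blur.* Here $4A^\top A=4I+\mathcal A$, where $\mathcal A$ is the adjacency matrix of the grid. It suffices to bound the norm of $\mathcal A_{F^cF}((4+\rho)I+\mathcal A_{FF})^{-1}$. By the Neumann series, this matrix is dominated entrywise in absolute value by

$$\Pi=\mathcal A_{F^cF}\big((4+\rho)I-\mathcal A_{FF}\big)^{-1}.$$

Consider the walk that moves to each neighbour with probability $1/(4+\rho)$ and is otherwise killed. Then $\Pi_{t't}$ is the probability that the walk from $t$ first leaves $F$ at $t'$. So the column sums of $\Pi$ are at most $1$.

Let $\mathcal G$ be the Green matrix of the walk on the whole grid. The probability of ever visiting $t'$ gives $\Pi_{t't}\le\mathcal G_{tt'}/\mathcal G_{t't'}$, and $\sum_t\mathcal G_{tt'}=(4+\rho)/\rho$. Closed walks in $\mathbb Z^2$ remain closed on the periodic grid, so

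$$\mathcal G_{t't'}\gtrsim\int_{\mathbb T^2}\frac{d\omega}{g+\rho}\gtrsim\log\rho^{-1}.$$

The row sums of $\Pi$ are therefore $O(1/(\rho\log\rho^{-1}))$. Now use $\|\Pi\|^2\le\|\Pi\|_1\|\Pi\|_\infty$.

*Proof for (M).* Treat each row as a periodic sequence on $\mathbb Z$. Define

$$(M_jx)_t=x_t+\dots+x_{t+j-1},\qquad(\Delta_jx)_t=2x_t-x_{t-j}-x_{t+j}.$$

Then $y=\alpha^2A^\top Ax=M_\alpha^\top M_\alpha x$ satisfies $\Delta_1y=\Delta_\alpha x$.

For an interval of length at most $\alpha$, let $\sigma[t,t']$ be the sign of the sum of $x-\delta y$ over $[t,t']$. We take $\delta>0$ so small that this agrees with the sign of the sum of $x$ whenever the latter is nonzero. Set

$$\sigma^j_t=\sigma[t,t+j-1],\qquad \zeta=\sum_{i=1}^{\alpha-1}\sum_{j=1}^{i}\Delta_1M_j^\top\sigma^j .$$

The sequence $\zeta$ is bounded by a constant. We claim that

$$\zeta_ty_t\le-2|y_t|\qquad\text{whenever }x_t=0. \tag{4.1}$$

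By symmetry, assume $y_t>0$. Direct calculation gives

$$(\Delta_1M_j^\top\sigma^j)_t=\sigma[t,t+j-1]-\sigma[t+1,t+j]+\sigma[t-j+1,t]-\sigma[t-j,t-1].$$

We have $\sigma[t,t]=-1$, and adding the point $t$ to an interval cannot increase its sign. Summing over $j$ and then $i$ therefore gives

$$\zeta_t\le-\sum_{i=1}^{\alpha-1}\big(2+\sigma[t+1,t+i]+\sigma[t-i,t-1]\big).$$

Since $x_t=0$, the number $y_t$ is the total of the sums of $x$ over the intervals displayed here. At least one of their signs is thus $+1$, which proves (4.1).

Let $\ell=\rho^{-1/2}$ and $\phi_t=e^{-|t-t_0|/\ell}$, so that $\Delta_\alpha\phi\ge-C\rho\phi$. As in Kato's inequality [11], the relations $\sigma^jM_jx=|M_jx|$ and $|\sigma^j|\le1$ imply $\sigma^j\Delta_\alpha M_jx\ge\Delta_\alpha|M_jx|$ pointwise. Hence

$$\langle\Delta_1M_j^\top(\phi\sigma^j),y\rangle=\langle\phi\sigma^j,\Delta_\alpha M_jx\rangle\ge-C\rho\sum_t\phi_t|x_t| .$$

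Summed over $j$ and $i$, the left side equals $\sum_t\phi_t(\zeta_t+O(1/\ell))y_t$. For large $\ell$, (4.1) gives

$$\sum_t\phi_t|y_t|\lesssim\sum_t\phi_tz_t,\qquad z=|D_Fy|+\rho|x|.$$

Consequently $\sum\phi_t^2y_t^2\le(\sum\phi_t|y_t|)^2\lesssim\ell\sum\phi_tz_t^2$. Summing over $t_0$ in one period yields $\ell\|y\|^2\lesssim\ell^2\|z\|^2$, which is the assertion. □

Put $\mu_j=2^j\mu$ and $H_j=H+(\mu_j-\mu)I$ for $0\le j\le j_*$, where $j_*$ is the first index with $\mu_j\ge\max(f+g)$. Let $\mathcal P_j(b)$ be the problem of minimizing $\frac12\langle x,H_jx\rangle-\langle b,x\rangle$ over $\Omega$. Its solution $x$ is a $1/\mu_j$-Lipschitz function of $b$, and its multiplier is $w=b-H_jx$.

**Lemma 4.2.** *There is $\chi\asymp S(\lambda)$ such that, for $0\le j\le j_*$, the multiplier of $\mathcal P_j(b)$ is Lipschitz in $b$ with constant $\chi_j:=2^{-j/4}\chi\ge1$.*

*Proof.* The multiplier is continuous and piecewise affine. On each piece its derivative sends $u$ to $u-H_jx$, where $x$ is supported on some set $F$ and $D_FH_jx=D_Fu$. We have $\mu_j\|x\|\le\|u\|$ and $\|H_j-A^\top A\|\lesssim\mu_j$.

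If $\mu_j\le\rho_0$, Lemma 4.1 with $\rho=\mu_j$ bounds the derivative by $CS(\sqrt{\mu_j})$. This is $O(2^{-j/4}S(\lambda))$, because $\lambda^{1/2}S(\lambda)$ is nonincreasing near zero. If $\mu_j>\rho_0$, the derivative is bounded by a constant. Finally, $2^{-j/4}S(\lambda)\gtrsim1$ for all $j\le j_*$. □

The method below combines augmented Lagrangian steps with recursive regularization, a device taken from [1]. Its parameters are

$$\delta_j=\frac{2^{-j/8}}{100},\qquad\beta_j=\frac{4\mu_j\chi_j^2}{\delta_j^2},\qquad n_j=\Big\lceil\frac{808\chi_j}{\delta_j}\Big\rceil .$$

> **Algorithm A: A multilevel splitting method for (1.1)**
>
> Initialize $x=x^0$ and $w=A^\top c-Hx^0$. Repeat the following cycle.
>
> 1) Set $b^0=A^\top c$ and $\bar x^{-1}=x$.
>
> 2) For $j=0,\dots,j_*$, obtain $\bar x^j$ by $n_j$ FISTA steps from $\bar x^{j-1}$ on
> $$\Psi_j(y)=\tfrac12\langle y,H_jy\rangle-\langle b^j,y\rangle+\tfrac{\beta_j}2\operatorname{dist}(y+w/\beta_j,\Omega)^2,$$
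> and set $b^{j+1}=b^j+\mu_j\bar x^j$.
>
> 3) Replace $x$ by $\bar x^0$ and $w$ by $b^{j_*}-H_{j_*}\bar x^{j_*}$.

FISTA treats the last term of $\Psi_j$ as the smooth part, with step $1/\beta_j$. Apart from extrapolation with fixed weights, one step is

$$y\mapsto(H_j+\beta_jI)^{-1}\big(b^j-w+\beta_jP_\Omega(y+w/\beta_j)\big).$$

It costs one FFT solve and one projection, like a step of (2.2). If $x^0=x^*$, then $x^*$ minimizes every $\Psi_j$ and the projections are applied to $x^*+w^*/\beta_j$. So Algorithm A is a consistent linear splitting method.

**Theorem 4.1.** *For a blur in (M) or the two-frame blur, $\lambda$ small and $\varepsilon\le\lambda$, Algorithm A guarantees (2.1) with $O(S(\lambda)\log\varepsilon^{-1})$ projections and FFT solves, uniformly in $N$. Hence, for $N\ge N_0(\lambda,\varepsilon)$,*

$$K(\lambda,\varepsilon,N)\asymp S(\lambda)\log\varepsilon^{-1}.$$

*Proof.* Suppose that a cycle starts with

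$$\|w-w^*\|\le E,\qquad\|x-x^*\|\le E/(\mu\chi). \tag{4.2}$$

Let $(x_j,w_j)$ be the solution and multiplier of $\mathcal P_j(b^j)$, and put $\epsilon_j=\delta_jE/(\mu_j\chi_j)$. We show by induction that

$$\|w_j-w^*\|\le E\sum_{i<j}\delta_i\le E/8,\qquad\|\bar x^j-x_j\|\le\epsilon_j. \tag{4.3}$$

For $j=0$ the first inequality is trivial. For $j\ge1$, the pair $(x_{j-1},w_{j-1})$ also solves $\mathcal P_j(b^{j-1}+\mu_{j-1}x_{j-1})$. This right-hand side differs from $b^j$ by at most $\mu_{j-1}\epsilon_{j-1}$. So $\|x_j-x_{j-1}\|\le\epsilon_{j-1}/2$, and Lemma 4.2 gives $\|w_j-w_{j-1}\|\le\delta_{j-1}E$. The first inequality follows.

Let $y$ minimize $\Psi_j$. Put $y'=P_\Omega(y+w/\beta_j)$ and $w'=w+\beta_j(y-y')$. Then $w'$ is normal to $\Omega$ at $y'$, and $H_jy+w'=b^j$. Monotonicity of the normal cone gives

$$\mu_j\|y-x_j\|^2\le\langle w_j-w',y-x_j\rangle\le\langle w_j-w',y-y'\rangle=\frac{\langle w_j-w',w'-w\rangle}{\beta_j}\le\frac{\|w_j-w\|^2}{4\beta_j}\le\frac{E^2}{\beta_j}.$$

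Thus $\|y-x_j\|\le\epsilon_j/2$. It follows that $\|\bar x^{j-1}-y\|\le101\epsilon_j$: for $j=0$ by (4.2), and for $j\ge1$ because $\epsilon_{j-1}\le2\epsilon_j$.

By [3, Theorem 4.4], FISTA satisfies

$$\Psi_j(\bar x^j)-\Psi_j(y)\le\frac{2\beta_j\|\bar x^{j-1}-y\|^2}{(n_j+1)^2}.$$

Since $\Psi_j$ is $\mu_j$-strongly convex, the choice of $n_j$ gives $\|\bar x^j-y\|\le\epsilon_j/2$. This proves (4.3).

As $\|H_{j_*}\|\le2\mu_{j_*}$, the new multiplier is within $E/8+2\delta_{j_*}E\le E/2$ of $w^*$. The new $x$ is within $\epsilon_0$ of $x^*$. So each cycle halves $E$ in (4.2), at a cost of $\sum_jn_j\lesssim\chi\sum_j2^{-j/8}\lesssim S(\lambda)$ steps.

Initially we may take $E\lesssim\|x^0-x^*\|$. Therefore $O(\log(1/(\mu\varepsilon)))=O(\log\varepsilon^{-1})$ cycles suffice. The lower bound is Theorem 3.1. □

## 5. Concluding Remarks

For the averaging and Gaussian blurs of [5] and $\varepsilon\le\lambda$, no consistent linear splitting method improves on the worst-case count of linearized ADMM by more than a factor $O(\sqrt{\log\lambda^{-1}})$. The two-frame blur shows that the logarithm cannot be removed from Theorem 3.1 in class (P). Centred motion blurs of odd length satisfy every condition in (C) except the independence of two gradients, so that hypothesis cannot be dropped.

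We have not closed the logarithmic gap in class (C). Our lower bounds use large images, specially chosen data and starting points near the solution, so they do not predict the behaviour on typical images. They also do not cover methods that build a factorization or a multigrid hierarchy from the current active set. Such methods remain candidates for a larger improvement.
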